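# How Many Outcome Levels Does Direct Learning Need? Minimax Regret for Linear Treatment Rules with an Unspecified Main Effect

Claude

*Autonomous unpublished manuscript*

**Summary.** Direct learning estimates an individualized treatment rule without modeling the main effect of the covariates. Many trial endpoints are ordinal, and classical theory suggests that a few levels retain nearly all the information. We show that, for direct learning, the number of levels changes the rate of convergence.

We consider a two-arm randomized trial with $n$ patients and $p$ bounded covariates with regular densities, where $n\ge p(\log n)^{12}$. The outcome is an unknown monotone coarsening of a latent response. This response has an affine treatment interaction of fixed strength, a bounded but otherwise arbitrary main effect, and errors whose law may depend on the covariates but not on treatment. The unknown cutpoints are at most $1/J$ apart on a fixed window where the latent density is bounded below.

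If the latent density is $\alpha$-Hölder in the response, $\alpha\ge1$, the minimax regret has order
$$\frac pn+\Big(\frac{p}{nJ^{\alpha+1}}\Big)^{2/3}.$$
If it is uniformly analytic, the minimax regret has order $e^{-\Theta(J)}(p/n)^{2/3}$ for $J\le\log(n/p)$, and is $(p/n)^{1-o(1)}$ when $J/\log(n/p)\to\infty$. These last two statements also hold in the proportional odds model with known, equally spaced cutpoints. The upper bounds are attained by a stabilized least squares method that estimates neither the main effect nor the variance function.

**Key words:** D-Learning; Heteroscedasticity; Minimax regret; Ordinal outcome; Precision medicine; Proportional odds.

## 1. Introduction

A central task of precision medicine is to turn trial data into an individualized treatment rule (ITR), which recommends a treatment from a patient's covariates. Prognosis usually depends on the covariates in a far more complicated way than the choice of treatment does. Methods that learn the rule without learning prognosis are therefore attractive.

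Direct Learning (D-Learning) does this for outcomes on an additive scale (Tian et al., 2014; Qi and Liu, 2018). In a randomized trial, it estimates a linear interaction at the root-$n$ rate with no model for the main effect. Shah, Fu and Kosorok (2021) proposed Stabilized D-Learning (SD-Learning), which reweights patients to exploit heteroscedasticity, and Mo and Liu (2022) derived efficient estimating equations. Shah et al. list binary and survival outcomes under heteroscedasticity, and growing dimension, among their open directions.

For coarse outcomes the main effect no longer cancels. An unmodeled prognostic effect attenuates a log odds ratio even under randomization (Gail, Wieand and Piantadosi, 1984), and the attenuation may differ between patients. Existing methods respond in two ways. Model-based methods estimate the main effect: Gao and Hastie (2021) obtain the root-$n$ rate when nuisance functions are estimated at rate $n^{-1/4}$. Policy-search methods use only the sign of the contrast (Zhang et al., 2012; Zhou et al., 2022). Like the maximum score estimator (Manski, 1975; Kim and Pollard, 1990), they converge at the cube-root rate. Smoothing improves this rate under additional smoothness in the covariates (Horowitz, 1992).

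We are motivated by the choice of an endpoint. A trial may record response as a binary variable, on a seven-point disability scale, or on a scale with dozens of levels. For testing an overall effect, $k$ equally likely categories have efficiency $1-k^{-2}$ under proportional odds (Whitehead, 1993), so five categories retain 96% of the information. We ask how many levels are needed to learn an ITR when prognosis is left unspecified.

In this article, we answer that question for a latent version of the D-Learning model, under Assumptions 1–4 below and with $n\ge p(\log n)^{12}$. For $\alpha$-Hölder latent densities, $\alpha\ge1$, we determine the minimax regret up to constants at every resolution $J$. The parametric regret $p/n$ is attainable exactly when $J$ is at least of order $(n/p)^{1/(2\alpha+2)}$. For analytic densities, and for the proportional odds model with equally spaced cutpoints, the regret first falls geometrically in $J$. Its exponent moves from $2/3$ to $1$ as $J$ passes the scale $\log(n/p)$. To our knowledge, this dependence on the number of levels has not been established before.

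Several ingredients are borrowed. Comparing outcomes dichotomized at different thresholds comes from the panel data literature (Muris, 2017; Botosaru, Muris and Pendakur, 2021), which builds on Manski (1987). Root-$n$ estimators exist for related transformation models with continuous outcomes (Abrevaya, 1999; Chen, 2010). Mukherjee, Banerjee and Ritov (2021) found the minimax rate $(p/n)^{1/3}$ in Manski's binary model, and our pilot follows their grid estimator. Repeated regression on thin slabs resembles the method of Hristache, Juditsky and Spokoiny (2001). Randomizing a rough nuisance function in a lower bound follows Robins and Ritov (1997).

Section 2 introduces the model and the method. Section 3 gives the upper and lower bounds, Section 4 applies them to common endpoints, and Section 5 discusses limitations. Proofs are in Appendices A and B.

## 2. Ordinal Stabilized Direct Learning (OSD-Learning)

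We observe $n\ge3$ independent copies of $(X,A,R)$. Here $X\in\mathbb R^p$ with $p\ge2$, the treatment is $A\in\{-1,1\}$, and larger $R$ is better. The propensity $\pi(a,x)=\Pr(A=a\mid X=x)$ is known. Write $I_a=\mathbb 1(A=a)/\pi(a,X)$ and $N=n/p$. The Euclidean norm is $|\cdot|$, and $\mathbb P$ denotes an average over the subsample in use. The model is
$$R=G(R^*),\qquad R^*=m(X)+\delta(X)A+\eta, \tag{1}$$
where $G$ is an unknown nondecreasing function. Fix a constant $K\ge10$.

**Assumption 1.** We have $\pi\ge1/K$, $\max_j|X_j|\le K$ and $N\ge(\log n)^{12}$. For every orthonormal pair $u,v$, the vector $(u^\top X,v^\top X)$ has a density whose value at $w$ lies between $K^{-1}\mathbb 1(|w|\le1)$ and $Ke^{-|w|/K}$.

**Assumption 2.** The interaction is $\delta(x)=\kappa(u^\top x-b)$, with $|u|=1$, $|b|\le1/4$ and $1/K\le\kappa\le K$. Given $X=x$, the variable $m(X)+\eta$ is independent of $A$ and has distribution function $F_x$. Its density $f_x$ is at most $K$, is $K$-Lipschitz, and is at least $1/K$ on $[-1,1]$.

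**Assumption 3.** For a known outcome value $r_0$, $G(v)\le r_0$ if and only if $v\le0$. For a given $J\in\{1,2,\dots,\infty\}$, $G$ is not constant on any subinterval of $(0,1)$ of length greater than $1/J$.

After a fixed rescaling, the covariate conditions hold for the uniform law on a cube in every dimension, because its planar projections are isotropic and log-concave (Lovász and Vempala, 2007). Assumption 2 requires only measurability of $x\mapsto F_x$. For example, $\eta$ may be normal with any variance function $\sigma^2(x)$ bounded above and below, and $m$ may be any bounded function.

In Assumption 3, $r_0$ is a reference threshold, such as the clinical definition of response. The basic example is
$$G_J(v)=\#\{j\in\{0,\dots,J-1\}:v>j/J\},$$
which has $J$ cutpoints and $J+1$ levels. The case $J=1$ is a binary outcome.

Some restriction on how $\eta$ depends on treatment is needed. With a binary outcome and $|\delta|<m$, normal errors with standard deviation $m(x)+a\delta(x)$ remove $\delta$ from the law of the data.

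### 2.1 Value and Regret

Let $V(d)$ be the probability that $R>r_0$ when treatment follows the rule $d$. The optimal rule is $d^{opt}=\operatorname{sign}\delta$, and the regret is $\operatorname{Reg}(d)=V(d^{opt})-V(d)$. A wrong decision at $x$ costs $|F_x\{\delta(x)\}-F_x\{-\delta(x)\}|$, so
$$\frac2K E\{\min(|\delta|,1)\mathbb 1(d\ne d^{opt})\}\le \operatorname{Reg}(d)\le 2K\,E\{|\delta|\mathbb 1(d\ne d^{opt})\}. \tag{2}$$
The right-hand inequality also holds for every other threshold, and hence for every nondecreasing scoring of $R$ in $[0,1]$. Our upper bounds control the right-hand side, so they apply to all such scorings.

### 2.2 A Matching Identity

Call $c$ the *cutpoint* of an outcome value $r$ if $\{R\le r\}=\{R^*\le c\}$ almost surely.

**Proposition 1.** *Under Assumptions 2 and 3, let $r$ have cutpoint $c$, and put $\Psi_{a,x}(v)=F_x\{v-a\delta(x)\}$. Then*
$$E\{I_a\mathbb 1(R\le r)\mid X=x\}=\Psi_{a,x}(c),\qquad E\{I_{-a}\mathbb 1(R\le r_0)\mid X=x\}=\Psi_{a,x}\{2a\delta(x)\}.$$

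Thus one arm evaluates a patient-specific smooth curve at the cutpoints, and the other arm evaluates it at $2a\delta(x)$. When $2a\delta(x)$ equals a cutpoint, the two expectations agree whatever the main effect and error law may be.

This suggests the rate. At distance $t$ from a cutpoint, interpolation has error of order $tJ^{-\alpha}$. A fraction of order $tJ$ of patients lie that close to some cutpoint. Balancing $t^2J^{-2\alpha}$ against $p/(ntJ)$, subject to $t\le1/J$, gives the rate in the Summary. The difficulty is that the cutpoints are unknown and the slope of $\Psi_{a,x}$ is an arbitrary function of $x$.

### 2.3 Implementation

The tuning parameters are a spacing $\Delta$, a slab half-width $t$, and degrees $k\ge1$ and $q\in\{0,k\}$. Put $L=\lfloor(8K^4\Delta)^{-1}\rfloor$ and $T=8k+1$. Define
$$\Theta=\{\vartheta=(u,b):|u|=1,\ |b|\le1/2\},\qquad \ell_\vartheta(x)=u^\top x-b.$$
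Use disjoint subsamples of size $\lfloor n/4\rfloor$ for Steps 1 and 2, and of size $n_i=\lfloor2^{i-T-2}n\rfloor$ for the $i$th pass through Step 3.

**Step 1: Thresholds.** For $j=1,\dots,L$, let $r_j$ be the smallest $r$ with $\mathbb P\,\mathbb 1(r_0<R\le r)\ge j\Delta$.

**Step 2: Pilot.** For $j=0,\dots,L$, put $Y_j=I_1\mathbb 1(R>r_j)-I_{-1}\mathbb 1(R>r_0)$. Let $\hat\vartheta_j=(\hat u_j,\hat b_j)$ maximize $\mathbb P[Y_j\mathbb 1\{\ell_\vartheta(X)>0\}]$ over a fixed maximal $N^{-1/3}$-separated subset of $\Theta$. Let the columns of $Q$ be an orthonormal basis of $\hat u_0^\perp$. Define
$$z(x)=(1,x^\top Q)^\top,\qquad h_\zeta(x)=\hat u_0^\top x+\zeta^\top z(x).$$
Start from $\zeta^0=(-\hat b_0,0,\dots,0)^\top$ and $s_j^0=\hat b_j-\hat b_0$.

**Step 3: Stabilized update.** Let $(\zeta,s)$ be the current estimate. For each $j\in\{1,\dots,L\}$, choose a neighboring index $j'$ and a block of $k+1$ consecutive indices containing $j$, all in $\{1,\dots,L\}$. Let $w_{jl}$ be the Lagrange basis polynomials for the nodes $s_l$ in that block. For $a=\pm1$, write $y=ah_\zeta(X)$ and $\tau=(y-s_j)/t$, and set
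$$S_{ja}=\mathbb 1(|\tau|\le1),\qquad \phi_{ja}=(z(X)^\top,\tau,\dots,\tau^q)^\top,$$
$$Z_{ja}=I_a\sum_l w_{jl}(y)\mathbb 1(R\le r_l)-I_{-a}\mathbb 1(R\le r_0),\qquad W_{ja}=I_a\frac{\mathbb 1(R\le r_{j'})-\mathbb 1(R\le r_j)}{s_{j'}-s_j}.$$
When $q=0$, $\phi_{ja}=z(X)$. Compute
$$\hat\gamma_{ja}=\operatorname*{argmin}_\gamma\ \mathbb P\big[S_{ja}\{W_{ja}(\gamma^\top\phi_{ja})^2-2Z_{ja}\gamma^\top\phi_{ja}\}\big]. \tag{3}$$
Let $\hat\gamma^z_{ja}$ be the coefficients of $z$, and let $e_1$ be the first coordinate vector. Update by
$$\zeta^+=\zeta-\frac1{2L}\sum_{j,a}a\hat\gamma^z_{ja},\qquad s_j^+=s_j+\frac12\sum_a e_1^\top\hat\gamma_{ja}^z. \tag{4}$$
Finally, project $\zeta^+$ and each $s_j^+$ onto the balls of radius $\Delta^{7/6}$ about $\zeta^0$ and $s_j^0$, respectively.

**Step 4: Rule.** After $T$ passes through Step 3, return $\hat d=\operatorname{sign}h_\zeta$. If any step is undefined, return an arbitrary rule.

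SD-Learning weights patients by a fitted variance function. In (3), the weight $W_{ja}$ is a one-patient estimate of the slope of the latent distribution function. It is never close to that slope, but it has nearly the right conditional mean, which is all the method needs.

## 3. Theoretical Results

We consider two kinds of smoothness in the response. Neither involves smoothness in $x$.

**Assumption 4.** One of the following holds for all $x$.

- **(H)** For a given $\alpha\ge1$, the derivative $F_x^{(\lceil\alpha\rceil)}$ is Hölder with exponent $\alpha+1-\lceil\alpha\rceil$ and constant $K$.
- **(A)** For every $r\ge1$, $\sup|F_x^{(r)}|\le r!K^r$.

Positive constants $c,C,C_1,\Lambda,\Delta_0$ depend only on $K$, and on $\alpha$ in case (H). The values of $c$ and $C$ may change between appearances. We take $C_1,\Lambda\ge1$ as in Lemma A.2 and $\Delta_0$ sufficiently small. A tuning is *admissible* if
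$$\max(10K/J,N^{-1/4})\le\Delta\le\Delta_0,\quad k<L,\quad 256^k\le N^{1/12},\quad N^{-1/3}\le t\le\Delta, \tag{5}$$
and the relevant condition below holds.

- In case (H), $k=q=\lceil\alpha\rceil$. We then put $\mathcal E=\Delta^\alpha$.
- In case (A), $q=0$ and $\Lambda^kt\le\Delta^2$. We then put $\mathcal E=(C_1k\Delta)^k$.

Let $c_j$ be the cutpoint of $r_j$, and put $\kappa^*=\kappa u^\top\hat u_0$. When $\kappa^*>0$, the targets of Step 3 are defined by $\delta=\kappa^*h_{\zeta^*}$ and $s_j^*=c_j/(2\kappa^*)$. Write
$$\varepsilon(\zeta,s)=\max\Big(|\zeta-\zeta^*|,\ \max_j|s_j-s_j^*|\Big).$$
Lemma 1 controls the pilot and Lemma 2 controls one update. Together they give Theorem 1.

**Lemma 1.** *Under Assumptions 1–3, the pilot rule $\operatorname{sign}\ell_{\hat\vartheta_0}$ has expected regret at most $CN^{-2/3}$. If (5) also holds, there is an event $\mathcal G$, determined by the first two subsamples, with $\Pr(\mathcal G^c)\le C/N$. On $\mathcal G$,*
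$$|\hat u_0-u|\le\Delta,\quad 0<c_j\le\frac1{2K},\quad c\Delta\le s^*_{j+1}-s^*_j\le C\Delta,\quad \varepsilon(\zeta^0,s^0)\le\Delta^{7/6}.$$
*Moreover, $E(|\zeta^0-\zeta^*|^2;\mathcal G)\le CN^{-2/3}$ and $E\{\varepsilon(\zeta^0,s^0)^2;\mathcal G\}\le CLN^{-2/3}$.*

**Lemma 2.** *Suppose Assumptions 1–4 hold and the tuning is admissible. On $\mathcal G$, conditionally on the earlier subsamples, the $i$th pass satisfies*
$$E\,\varepsilon(\zeta^+,s^+)^2\le C\Big\{\Delta^{1/3}\varepsilon^2+\frac{Lp}{n_it}+t^2\mathcal E^2\Big\},$$
$$E|\zeta^+-\zeta^*|^2\le C\Big\{\Delta^{1/3}|\zeta-\zeta^*|^2+\Delta^2\varepsilon^2+\frac{p}{Ln_it}+t^2\mathcal E^2\Big\},$$
*where $\varepsilon=\varepsilon(\zeta,s)$.*

The second bound shows that errors in the cutpoints reach the rule only after multiplication by $\Delta$. This is why a growing number of unknown cutpoints does not affect the rate.

**Theorem 1.** *Under Assumptions 1–4, OSD-Learning with any admissible tuning satisfies*
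$$E\operatorname{Reg}(\hat d)\le C\Big(\frac{\Delta}{Nt}+t^2\mathcal E^2\Big).$$

We now compare this with all learning procedures. Fix any covariate law and propensity satisfying Assumption 1. For a class $\mathcal P$ of models (1), let
$$\mathcal R(\mathcal P)=\inf_{\hat d}\ \sup_{P\in\mathcal P}E_P\operatorname{Reg}(\hat d),$$
where $\hat d$ need not be linear. Let $\mathcal P_\alpha(J)$ and $\mathcal P_{an}(J)$ consist of the models satisfying Assumptions 2–4 in cases (H) and (A), respectively.

**Theorem 2.** *Let $\alpha\ge1$, let $K$ exceed a constant depending only on $\alpha$, and suppose Assumption 1 holds. Uniformly in $n$, $p$ and $1\le J\le\infty$,*
$$\mathcal R\{\mathcal P_\alpha(J)\}\asymp\frac pn+\Big(\frac p{nJ^{\alpha+1}}\Big)^{2/3}.$$
*The lower bound holds even when $G$ is known to be $G_J$, or the identity if $J=\infty$.*

The cost of coarse outcomes persists when the error law is known. Let $\mathcal P_{po}(J)$ be the proportional odds model in which $G=G_J$, $\eta$ is standard logistic and independent of $(X,A)$, $|m|\le1$, and $\delta$ is as in Assumption 2. Only $m$ and $\delta$ are unknown. The logistic function is bounded by one on the strip $|\operatorname{Im}v|\le\pi/2$, so Cauchy's estimate gives $\mathcal P_{po}(J)\subset\mathcal P_{an}(J)$.

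**Theorem 3.** *Suppose Assumption 1 holds and $J<\infty$. Let $\mathcal P$ be either $\mathcal P_{po}(J)$ or $\mathcal P_{an}(J)$.*

1. *For every $J$, $\mathcal R(\mathcal P)\ge c\{p/n+e^{-CJ}(p/n)^{2/3}\}$.*
2. *If $J\le\log(n/p)$, then $\mathcal R(\mathcal P)\le Ce^{-cJ}(p/n)^{2/3}$.*
3. *For each $\epsilon>0$ there is $C_\epsilon$, depending only on $\epsilon$ and $K$, such that $J\ge C_\epsilon\log(n/p)$ implies $\mathcal R(\mathcal P)\le C_\epsilon(p/n)^{1-\epsilon}$.*

The upper bounds in Theorems 2 and 3 are attained by OSD-Learning or its pilot. Neither uses the covariate law.

## 4. Examples: Ordinal and Grouped Survival Endpoints

### 4.1 Ordinal Scales

Table 1 lists consequences of Theorems 2 and 3 as $N=n/p\to\infty$.

**Table 1.** *Order of the minimax regret under Assumptions 1–4.*

| Model | Resolution | Regret |
|---|---|---|
| Lipschitz latent density | $J\le N^{1/4}$ | $J^{-4/3}N^{-2/3}$ |
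| Lipschitz latent density | $J\ge N^{1/4}$ | $N^{-1}$ |
| Proportional odds, $\mathcal P_{po}(J)$ | $J$ fixed | $N^{-2/3}$ |
| Proportional odds, $\mathcal P_{po}(J)$ | $J=o(\log N)$ | $N^{-2/3+o(1)}$ |
| Proportional odds, $\mathcal P_{po}(J)$ | $J/\log N\to\infty$ | $N^{-1+o(1)}$ |

In the first row, multiplying $J$ by a factor is worth as much as multiplying the sample size by its square, up to constants. By contrast, with a correctly specified parametric main effect and fixed $p$, likelihood theory gives root-$n$ estimation for every $J$.

### 4.2 Event Times Recorded at Visits

Suppose an event time has hazard $\lambda_0(\cdot)\exp\{-m(X)-A\delta(X)\}$, with bounded $m$ and unknown baseline. The logarithm of the baseline cumulative hazard at the event time follows the latent model in (1), with extreme value errors. These errors satisfy case (A), because their distribution function is bounded on a complex strip.

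Suppose status is recorded at common visits, with no loss to follow-up, and let $R$ count the visits reached without an event. Assumption 3 then says that the visits are at most $1/J$ apart on a unit window of the log cumulative hazard scale. The upper bounds apply and quantify the gain from more frequent visits. We do not claim the lower bounds for this particular submodel.

## 5. Discussion

When the main effect is unspecified, the resolution of the outcome determines the rate at which a linear treatment rule can be learned. The informative patients are those whose treatment effect nearly equals a distance between cutpoints. A finer scale creates more such patients and makes interpolation between levels more accurate.

The results concern rates and include no numerical study. The pilot search is exponential in $p$, the tuning uses $K$, $J$ and the smoothness, and we give no limiting distribution. The exponential constants in Theorem 3 are not matched.

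The lower bounds use equally spaced cutpoints and allow very rough dependence on $x$. Unevenly spaced cutpoints have more distinct pairwise distances and might do better. The optimal design of an ordinal scale, the effect of partial smoothness of $m$, and the case $\alpha<1$ remain open.

## Appendix A

This appendix proves Proposition 1 and two auxiliary lemmas.

**[Proof of Proposition 1]** Inverse weighting turns the first expectation into $\Pr(R^*\le c\mid A=a,X=x)=F_x\{c-a\delta(x)\}$. Likewise, the second is $F_x\{a\delta(x)\}=\Psi_{a,x}\{2a\delta(x)\}$. ∎

**Lemma A.1.** *Suppose Assumption 1 holds. For $\vartheta\in\Theta$, a unit vector $v$ and $r>0$, the event $H=\{|\ell_\vartheta(X)|\le r(1+|v^\top X|)\}$ satisfies*
$$\Pr(H)\le Cr,\qquad E(|\ell_\vartheta|;H)\le Cr^2.$$
*For $\vartheta,\vartheta'\in\Theta$,*
$$E\{\min(|\ell_\vartheta|,|\ell_{\vartheta'}|,1);\ \ell_\vartheta\ell_{\vartheta'}<0\}\ge c|\vartheta-\vartheta'|^2.$$

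An affine function whose coefficient vector is within $r$ of that of $\ell_\vartheta$ can differ from it in sign only on such an event $H$.

**[Proof of Lemma A.1]** Take orthonormal coordinates $(w_1,w_2)$ in a plane containing $u$ and $v$, with $w_1=u^\top X$. If $r\le1/2$, then $H$ implies $|w_1-b|\le r(3+2|w_2|)$. Integrating the density bound $Ke^{-|w_2|/K}$ gives the first two claims. For $r>1/2$, use $E|\ell_\vartheta|\le C$.

For the last claim, put $r=|\vartheta-\vartheta'|$ and use a plane containing $u$ and $u'=(\cos\theta,\sin\theta)$. On the line $w_1=b$,
$$\ell_{\vartheta'}=(b\cos\theta-b')+w_2\sin\theta.$$
For small $r$, these two coefficients have norm at least $r/2$. Hence, on one of the intervals $w_2\in\pm[1/4,1/2]$, this function has constant sign and modulus at least $r/8$.

Move $w_1$ from $b$ by between $r/32$ and $r/16$, in the direction that gives $\ell_\vartheta$ the opposite sign. This produces a rectangle of area $r/128$ in the unit disc. On it the signs differ and both moduli are at least $r/32$, which proves the claim for small $r$.

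For $r$ bounded away from zero, the Lebesgue integral over the unit disc is a positive continuous function of $(\theta,b,b')$ on a compact set. It is therefore bounded below. ∎

**Lemma A.2.** *Suppose Assumption 4 holds, with $k=\lceil\alpha\rceil$ in case (H). Let $k+1$ nodes $s_l$ have consecutive gaps in $[c\Delta,C\Delta]$ and Lagrange basis $w_l$. Let $\Phi(v)=F_x(\kappa'v+v_0)$, where $0<\kappa'\le2K$. There are constants $\Lambda,C_1$ such that, whenever $|y-s_j|\le t\le\Delta$,*
$$\sum_l|w_l(y)-\mathbb 1(l=j)|\le\Lambda^kt/\Delta,\qquad \Big|\sum_lw_l(y)\Phi(s_l)-\Phi(y)\Big|\le Ct\mathcal E.$$

**[Proof of Lemma A.2]** The denominator of $w_l$ has modulus at least $(c\Delta/2)^kk!$. Within $\Delta$ of $s_j$, the derivative of its numerator has modulus at most $k(Ck\Delta)^{k-1}$. Since $k^k/k!\le e^k$, we get $\sum_l|w_l'|\le\Lambda^k/\Delta$. This proves the first bound.

For $y\ne s_j$, the interpolation error is, up to sign, $\prod_l(y-s_l)$ times the divided difference of $\Phi$ at the nodes and $y$. The product has modulus at most $t(Ck\Delta)^k$.

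In case (A), the divided difference has modulus at most $(2K^2)^{k+1}$. In case (H), it is a difference of two values of $\Phi^{(k)}/k!$, divided by the span of the points. The span is of order $\Delta$, so the modulus is at most $C\Delta^{\alpha-k}$. Both cases give the second bound. ∎

## Appendix B

This appendix proves Lemmas 1 and 2 and Theorems 1–3.

**[Proof of Lemma 1]** *Thresholds.* Let $\mu(v)=\Pr(0<R^*\le v)$. Assumption 1 gives $\Pr(|\delta|\le1/2)\ge K^{-2}$, so $K^{-3}\le\mu'\le K$ on $[0,1/2]$. By the Dvoretzky–Kiefer–Wolfowitz inequality, the empirical version of $\mu$ is uniformly within $\Delta/10$ of $\mu$, except with probability $2e^{-cn\Delta^2}\le C/N$.

On that event, let $v_j$ be the first point at which the empirical version reaches $j\Delta$. Then $r_j=G(v_j)$ and $|\mu(v_j)-j\Delta|\le\Delta/10$. The choice of $L$ gives $v_j\le1/(4K)$. Assumption 3 gives $v_j\le c_j\le v_j+1/J$. Since $K/J\le\Delta/10$,
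$$0<c_j\le1/(2K),\qquad |\mu(c_j)-j\Delta|\le\Delta/5.$$
Consecutive cutpoints therefore differ by order $\Delta$.

*Pilot.* Condition on such thresholds. For $j=0$, where $c_0=0$, no conditioning is needed. Put $\vartheta_j=(u,b+c_j/(2\kappa))\in\Theta$. By Proposition 1,
$$E(Y_j\mid X=x)=F_x\{\delta(x)\}-F_x\{c_j-\delta(x)\}.$$
The two arguments have midpoint $c_j/2$ and difference $2\kappa\ell_{\vartheta_j}(x)$. Thus this expectation has the sign of $\ell_{\vartheta_j}$, and its modulus lies between $c\min(|\ell_{\vartheta_j}|,1)$ and $C|\ell_{\vartheta_j}|$. By Lemma A.1, at distance $r$ from $\vartheta_j$ the population criterion is below its maximum by between $cr^2$ and $Cr^2$.

Let $\rho=N^{-1/3}$, and let $\vartheta^\circ$ be a grid point within $\rho$ of $\vartheta_j$. Take $s$ larger than a suitable constant. By a volume comparison, at most $(4s+1)^{p+1}$ grid points have distance in $(s\rho,2s\rho]$ from $\vartheta_j$.

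For each such point, the one-observation criterion minus that of $\vartheta^\circ$ is bounded. Its mean is at most $-cs^2\rho^2$, and its variance is at most $Cs\rho$. By Bernstein's inequality, its sample average is nonnegative with probability at most $\exp(-cns^3\rho^3)=\exp(-cps^3)$. Summing over points and dyadic shells gives
$$\Pr(|\hat\vartheta_j-\vartheta_j|>s\rho)\le Ce^{-cs^3}\qquad(s>0). \tag{6}$$
The regret bound follows from (6), Lemma A.1 and (2).

Let $\mathcal G$ be the threshold event together with $\max_j|\hat\vartheta_j-\vartheta_j|\le c\Delta^{7/6}$, for a small $c$. The added requirement fails with probability at most $CN^{1/4}\exp(-cN^{1/8})\le C/N$. Since $\zeta^*=(-b,u^\top Q)^\top/(u^\top\hat u_0)$, on $\mathcal G$ we have
$$|\zeta^0-\zeta^*|\le C|\hat\vartheta_0-\vartheta_0|,\qquad |s_j^0-s_j^*|\le C(|\hat\vartheta_0-\vartheta_0|+|\hat\vartheta_j-\vartheta_j|).$$
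The remaining claims follow from (6), bounding a maximum of squares by their sum. ∎

**[Proof of Lemma 2]** On $\mathcal G$, the balls used for projection contain the targets. Projection therefore cannot increase any error, and $\varepsilon\le2\Delta^{7/6}$ at every pass. The gaps between the current nodes are of order $\Delta$, and
$$\lambda_j:=\frac{s_{j'}-s_j}{s^*_{j'}-s_j^*}=1+O(\Delta^{1/6}).$$
Fix $(j,a)$ and suppress these subscripts where possible.

*(i) Moments on a slab.* For every unit vector $\nu$,
$$t^{-1}E\{S(\nu^\top\phi)^2\}\ge c,\qquad t^{-1}E\{S(\nu^\top\phi)^4\}\le C,\qquad S|\phi|^2\le Cp. \tag{7}$$
To see this, let $\bar u$ be the normalized gradient of $h_\zeta$. Then $|\bar u-\hat u_0|\le C\Delta$, and $|\bar u^\top x|\le3/4$ on the slab.

Write $\nu^\top\phi=P(\tau)+v^\top X$, where $P$ has degree at most $q$ and $v\perp\hat u_0$. Let $v_\perp$ be the projection of $v$ onto $\bar u^\perp$. Then $|v_\perp|\ge|v|/2$, and replacing $v$ by $v_\perp$ changes $\nu^\top\phi$ by $O(\Delta)$ on the slab.

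The resulting function depends on two orthonormal coordinates of $X$. Integrate the lower density bound over the rectangle where $|\tau|\le1$ and the second coordinate is in $[-1/4,1/4]$. This gives the first inequality in (7). The upper density bound gives the second, and bounded covariates give the third.

*(ii) The regression target.* Put
$$\Phi(v)=\Psi_{a,x}(2\kappa^*v),\qquad D=(\zeta-\zeta^*)^\top z(x),\qquad y^*=ah_{\zeta^*}(x)=y-aD.$$
The derivative $\Phi'$ is bounded and Lipschitz. Let $\bar f(x)$ be its average between $s_j^*$ and $s_{j'}^*$. Proposition 1 gives $E(W\mid X=x)=\bar f/\lambda_j$ and
$$E(Z\mid X=x)=\sum_lw_l(y)\{\Phi(s_l^*)-\Phi(s_l)\}+\Big\{\sum_lw_l(y)\Phi(s_l)-\Phi(y)\Big\}+\{\Phi(y)-\Phi(y^*)\}.$$
On the slab, the second term is $O(t\mathcal E)$ by Lemma A.2. The third is $\bar faD+O(\Delta|D|+D^2)$. The first is $\bar fg+O(\Delta\varepsilon)$, where $g$ is defined as follows.

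- In case (H), $g=\sum_lw_l(y)(s_l^*-s_l)$. The approximation holds because the nodes are within $C\Delta$ of each other and $\sum_l|w_l|\le C$.
- In case (A), $g=s_j^*-s_j$. The approximation holds because $\sum_l|w_l-\mathbb 1(l=j)|\le\Delta$.

In both cases, $g$ is a polynomial in $\tau$ of degree at most $q$. Its coefficients are $O(\varepsilon)$, and its constant term is $s_j^*-s_j$. Define $\gamma$ by $\gamma^\top\phi=\lambda_j(g+aD)$. Then $|\gamma|\le C\varepsilon$ and
$$\gamma^z_{ja}=\lambda_j\{(s_j^*-s_j)e_1+a(\zeta-\zeta^*)\}. \tag{8}$$
On the slab,
$$|E(Z-W\gamma^\top\phi\mid X)|\le C(t\mathcal E+\Delta\varepsilon+\Delta|D|+D^2).$$
There we also have $|Z|\le C$, $0\le W\le C/\Delta$ and $E(W^2\mid X)\le C/\Delta$.

Let $U=t^{-1}\mathbb P\{S\phi(Z-W\gamma^\top\phi)\}$. Since $D$ is a linear form in $\phi$ with coefficient norm at most $\varepsilon$, (7) yields
$$|EU|\le C(t\mathcal E+\Delta\varepsilon),\qquad E\{S|\phi|^2(Z-W\gamma^\top\phi)^2\}\le Cpt. \tag{9}$$
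In particular, $E|U-EU|^2\le Cp/(n_it)$.

*(iii) The Gram matrices.* Let $\hat\Gamma=t^{-1}\mathbb P(SW\phi\phi^\top)$ and $\Gamma=E\hat\Gamma$. By (7), $\|\Gamma\|\le C$.

On the slab, the average $\bar f$ involves $f_x$ only at points $c_j/2+O(\Delta+|D|)$. Hence $\bar f\ge c$ whenever $|D|$ is below a small constant. Since $\bar f\ge0$, it follows that $\bar f\ge c-CD^2$ throughout the slab. By (7), the least eigenvalue of $\Gamma$ is at least $c-C\varepsilon^2$, which is bounded below.

We use the matrix Bernstein inequality (Tropp, 2012). For $n'$ independent copies of a symmetric $d\times d$ matrix $M$ with $\|M\|\le B$ and $\|EM^2\|\le\sigma^2$, it gives
$$\Pr(\|\mathbb PM-EM\|>r)\le2d\exp\{-cn'r^2/(\sigma^2+Br)\}.$$
Here $B$ and $\sigma^2$ are both at most $Cp/(t\Delta)$. By (5) and Assumption 1,
$$n_it\Delta^2/p\ge cN^{1-1/12-1/3-1/2}=cN^{1/12}\ge c\log n.$$
Thus, except with probability $n^{-2}$, all $2L$ matrices satisfy $\|\hat\Gamma-\Gamma\|\le C\sqrt\Delta$. On that event,
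$$\hat\gamma-\gamma=\hat\Gamma^{-1}U,\qquad \|\hat\Gamma^{-1}\|\le C,\qquad \|\hat\Gamma^{-1}-\Gamma^{-1}\|\le C\sqrt\Delta. \tag{10}$$
Off that event, errors after projection are bounded; for the analysis, treat an undefined pass as leaving the estimate unchanged. The contribution $Cn^{-2}$ is absorbed in the claimed bounds.

*(iv) The update.* If $\gamma$ replaced $\hat\gamma$ in (4), then by (8) the new errors would be
$$(1-\lambda_j)(s_j-s_j^*),\qquad \Big(1-L^{-1}\sum_j\lambda_j\Big)(\zeta-\zeta^*).$$
These give the terms containing $\Delta^{1/3}$. The cutpoint errors in (8) cancel between the two signs of $a$ in the update of $\zeta$. By (9),
$$E\max_{j,a}|U_{ja}|^2\le C\{(t\mathcal E+\Delta\varepsilon)^2+Lp/(n_it)\}.$$
Together with (10), this proves the first assertion.

For the second, write $\hat\Gamma^{-1}U$ as
$$\Gamma^{-1}(U-EU)+\Gamma^{-1}EU+(\hat\Gamma^{-1}-\Gamma^{-1})U,$$
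and average over $(j,a)$ with signs $a$. Each patient belongs to at most $C$ slabs, since $t\le\Delta$. By (9), the first average therefore has second moment at most
$$C\,\frac{Lpt}{n_i(Lt)^2}=\frac{Cp}{Ln_it}.$$
The second average has squared norm at most $C(t\mathcal E+\Delta\varepsilon)^2$. On the event in (10), the third has second moment at most $C\Delta\{p/(n_it)+(t\mathcal E+\Delta\varepsilon)^2\}$. Since $\Delta\asymp1/L$, the assertion follows. ∎

**[Proof of Theorem 1]** After pass $i$, let $A_i=E(|\zeta-\zeta^*|^2;\mathcal G)$ and $B_i=E(\varepsilon^2;\mathcal G)$. Choose $\Delta_0$ so that the factor in Lemma 2 satisfies $C\Delta^{1/3}\le\Delta^{1/4}\le1/4$. The subsample sizes double, so summing a geometric series gives
$$B_i\le\Delta^{i/4}B_0+C\Big(\frac{2^{T-i}L}{Nt}+t^2\mathcal E^2\Big).$$
Substitute this into the second recursion of Lemma 2 and use $\Delta\asymp1/L$. This yields
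$$A_T\le\Delta^{T/4}A_0+CT\Delta^{2+(T-1)/4}B_0+C\Big(\frac\Delta{Nt}+t^2\mathcal E^2\Big).$$
Since $T\Delta\le C$, Lemma 1 bounds the first two terms by $CN^{-2/3}\Delta^{2k}$. This is at most $Ct^2\mathcal E^2$, because $t\ge N^{-1/3}$ and $\mathcal E\ge\Delta^k$.

On $\mathcal G$, the coefficient vector of $(u^\top\hat u_0)h_\zeta$ is within $|\zeta-\zeta^*|$ of that of $\ell_{(u,b)}$. Lemma A.1 and (2) then bound the regret by $C|\zeta-\zeta^*|^2$. The event $\mathcal G^c$ and undefined passes contribute at most $C/N+CTn^{-2}\le C\Delta/(Nt)$. ∎

**[Proof of Theorem 2]** *Upper bound.* Take
$$\Delta=\max\{10K/J,N^{-1/(2\alpha+2)}\},\qquad t=(N\Delta^{2\alpha-1})^{-1/3}.$$
If $\Delta$ is below a small constant, this tuning is admissible. Both terms in Theorem 1 then equal $(\Delta^{\alpha+1}/N)^{2/3}$, which has the claimed order. Otherwise the claimed order is $N^{-2/3}$, and the pilot attains it.

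*A lower bound scheme.* We give an argument that also serves for Theorem 3. Let $\mathcal V$ be a maximal $1/2$-separated subset of the unit ball of $\mathbb R^p$. It has at least $2^p$ elements. For $0<h\le1/4$ and $v\in\mathcal V$, define
$$\delta_0(x)=x_1,\qquad D_v(x)=h\,v^\top(1,x_2,\dots,x_p)^\top,\qquad \delta_v=\delta_0+D_v.$$
These interactions satisfy Assumption 2, and their normalized parameters are at least $ch$ apart. Put
$$\mathcal L_v(d)=E\{\min(|\delta_v|,1)\mathbb 1(d\ne\operatorname{sign}\delta_v)\}.$$
By Lemma A.1, every rule satisfies
$$\mathcal L_v(d)+\mathcal L_{v'}(d)\ge ch^2\qquad(v\ne v'). \tag{11}$$

Given $B\ge1$, call $x$ *hidden* for $v$ if
$$\varrho(x):=\operatorname{dist}\{2\delta_v(x),J^{-1}\mathbb Z\}>B|D_v(x)|/J. \tag{12}$$
If $J=\infty$, no point is hidden and we take $B=\infty$. We shall construct laws $P_v$ of one observation, and a reference law $P_0$, with two properties.

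- At hidden $x$, the conditional law of $R$ given $(A,X)$ is the same under $P_v$ and $P_0$.
- At other $x$, the conditional Kullback–Leibler divergence is at most $D_v(x)^2/4$.

The function $D_v$ depends on one coordinate orthogonal to $x_1$. With that coordinate fixed, the values of $x_1$ violating (12) form a periodic set. It occupies a fraction at most $2B|D_v|$ of each period. Its intersection with $[-K,K]$ thus has length at most $CB|D_v|$. Assumption 1 gives
$$\mathrm{KL}(P_v,P_0)\le C\min(h^2,Bh^3).$$
Choose $h=c\max\{N^{-1/2},(NB)^{-1/3}\}$, with $c$ so small that $n\,\mathrm{KL}(P_v,P_0)\le(p\log2)/4$.

By Fano's inequality, any estimator of $v$ has average error probability at least
$$1-\frac{n\max_v\mathrm{KL}(P_v,P_0)+\log2}{\log|\mathcal V|}\ge\frac14.$$
Apply this to a minimizer of $v\mapsto\mathcal L_v(\hat d)$. By (11),
$$\max_vE_{P_v}\mathcal L_v(\hat d)\ge c\{N^{-1}+(NB)^{-2/3}\}. \tag{13}$$

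*Construction.* Let $F$ be the logistic distribution function, $G=G_J$ and $B=(2\pi J)^{\alpha+1}$. For $J=\infty$, let $G$ be the identity. Under $P_0$, use $\delta_0$ and $F_x=F$.

Under $P_v$, use $\delta_v$, and keep $F_x=F$ at points that are not hidden. The logistic log density has second derivative bounded in modulus by $1/2$. A shift by $D_v$ therefore has divergence at most $D_v^2/4$, and applying $G$ cannot increase it.

At a hidden point, set
$$F_x(w)=F\{w+\psi(w)\},\qquad \psi(w)=-D_v(x)\,\frac{\sin(2\pi Jw)}{\sin\{2\pi J\delta_v(x)\}}.$$
The denominator has modulus at least $2J\varrho(x)$, so the amplitude of $\psi$ is at most $1/(2B)$. Its derivatives of integer order at most $\alpha+1$ are thus bounded by $1/2$. Its derivative of order $\lceil\alpha\rceil$ has Hölder constant at most one for the exponent in (H). Hence $F_x$ is a distribution function satisfying Assumptions 2 and 4(H), once $K$ exceeds a constant depending on $\alpha$.

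For every cutpoint $j/J$ and $a=\pm1$, we have $\psi(j/J-a\delta_v)=aD_v$. Therefore
$$F_x(j/J-a\delta_v)=F(j/J-a\delta_0).$$
All category probabilities agree with those under $P_0$. Now (13) and (2) give the lower bound. ∎

**[Proof of Theorem 3]** *Part 1.* We use (12) with $B=C^J$ for a sufficiently large $C$. At first, let the main effect be random given $X$, independent of $A$ and $\eta$.

Under $P_0$, and under $P_v$ at points that are not hidden, take $m$ uniform on $[-1,1]$. The divergence bound $D_v^2/4$ still holds, since mixing cannot increase divergence. Write $\bar F(w)=\frac12\int_{-1}^1F(w-m)\,dm$.

Fix a hidden $x$. List the $2J$ numbers $j/J-a\delta_v(x)$ as $w_1,\dots,w_{2J}$, and let $a_i$ be the arm belonging to $w_i$. By (12), these numbers are distinct and $|D_v|\le1/2$, so $|w_i|\le K+2$. We seek a mixing density $1/2+g$ on $[-1,1]$ such that
$$\int g=0,\qquad \int F(w_i-m)g(m)\,dm=y_i:=\bar F(w_i+a_iD_v)-\bar F(w_i). \tag{14}$$
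These equations make all category probabilities agree with those under $P_0$. Note that $|y_i|\le|D_v|$.

Among points of a grid with spacing $1/J$, the $(r+1)$th closest to any given number is at distance at least $r/(2J)$. Apply this to the nodes of each arm. The closest node of the other arm is at distance at least $\varrho$, so
$$\prod_{l\ne i}|w_i-w_l|\ge\varrho\Big\{\frac{(J-1)!}{(2J)^{J-1}}\Big\}^2\ge\varrho\,(2e)^{-2J}. \tag{15}$$

Put $\xi_i=e^{w_i}$ and $\mu=e^m$. Any function in the span of $1$ and the $F(w_i-\cdot)$ has the form
$$H(m)=\beta_0+\sum_i\beta_i\frac{\xi_i}{\xi_i+\mu}=\frac{P(\mu)}{\prod_i(\xi_i+\mu)},\qquad \deg P\le2J.$$
For $|m|\le1$, the denominator lies between $c^J$ and $C^J$.

Expand $P$ in Legendre polynomials on $[e^{-1},e]$. On a fixed bounded set, these grow at most geometrically in their degree. Hence
$$\sup_{|\mu|\le e^{K+2}}|P(\mu)|\le C^J\|H\|_2,$$
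where norms of $H$ are taken on $[-1,1]$. Taking residues gives $\beta_i\xi_i=P(-\xi_i)/\prod_{l\ne i}(\xi_l-\xi_i)$. Since $|\xi_l-\xi_i|\ge c|w_l-w_i|$, (15) yields
$$\max_{i\ge1}|\beta_i|\le C^J\varrho^{-1}\|H\|_2,\qquad \|H\|_\infty\le C^J\|H\|_2. \tag{16}$$

In particular, the spanning functions are linearly independent. Thus (14) has a unique solution $g$ in their span, and it is continuous in $x$ on the hidden set. Its coefficients satisfy $\|g\|_2^2=\sum_{i\ge1}\beta_iy_i$. By (16) and (12),
$$\|g\|_\infty\le C^J|D_v|/\varrho\le JC^J/B\le1/2,$$
provided the constant defining $B$ is large enough. So $1/2+g$ is a density, and (13) holds for these mixture laws.

It remains to replace the random main effect by a function of $x$. Partition the $x_1$-axis into intervals of length $\omega$, and attach an independent uniform variable to each interval. Define $m(x)$ by applying the quantile function of the mixing law at $x$ to the variable attached to its interval. Every realization is a measurable function with $|m|\le1$, and so gives a model in $\mathcal P_{po}(J)$.

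With probability at least $1-Cn^2\omega$, all patients fall in different intervals. On that event, the law of the sample averaged over $m$ agrees with $P_v^n$. The loss $\mathcal L_v$ is bounded and does not involve $m$. Letting $\omega\to0$ therefore transfers (13) to the supremum over $\mathcal P_{po}(J)$. Part 1 follows from (2).

*Part 2.* For $J$ below a constant, use the pilot. Otherwise take
$$\Delta=10K/J,\qquad k=\lfloor c'J\rfloor,\qquad t=N^{-1/3}e^{2k/3}.$$
Since $J\le\log N$, we can choose $c'$ so small that $k<L$, $C_1k\Delta\le e^{-1}$ and $(256e\Lambda)^k\le N^{1/12}$. Then $\Lambda^kt\le N^{-1/4}\le\Delta^2$, so the tuning is admissible. Also $\mathcal E\le e^{-k}$. Theorem 1 gives regret at most $CN^{-2/3}e^{-2k/3}$.

*Part 3.* Choose $\epsilon'>0$ so small that $k=\lfloor\epsilon'\log N\rfloor$ satisfies $(256\Lambda)^k\le N^{\min(\epsilon/2,1/12)}$. For $J\ge M\log N$, take
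$$\Delta=\frac{10K}{M\log N},\qquad t=\Delta^2\Lambda^{-k}.$$
Choose $M$ so large that $C_1k\Delta\le e^{-1/\epsilon'}$ and $k<L$. For $N$ above a constant depending on $\epsilon$ and $K$, this tuning is admissible and $\mathcal E\le e^{1/\epsilon'}/N$. Theorem 1 bounds the regret by
$$C\Big(\frac{\Lambda^k}{N\Delta}+\mathcal E^2\Big)\le C_\epsilon N^{-1+\epsilon}.$$
Smaller $N$ is covered by enlarging $C_\epsilon$, which we also take to be at least $M$. ∎
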